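\documentclass[onecolumn]{IEEEtran}
\usepackage{cite}
\usepackage{amsmath,amssymb,amsfonts}
\newtheorem{theo}{Theorem}
\newtheorem{coro}{Corollary}
\newtheorem{obs}{Remark}
\newtheorem{propo}{Proposition}
\newtheorem{example}{Example}
\newtheorem{assum}{Assumption}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\adj}{adj}
\DeclareMathOperator{\dist}{dist}

\begin{document}
\title{A Geometric-Mean Law for the Worst-Case Order of Linear Delay-Free Sliding Manifolds under Strong Delay-Independent Stability}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The super twisting based Lyapunov redesign of Gomez, Cruz-Ancona and Fridman obtains a delay-free sliding manifold from a special Lyapunov-Krasovskii functional. We determine the cost of assuming only that the nominal system is strongly delay-independently stable. A static linear manifold may then fail to exist, so we let the sliding variable be the output of a finite-dimensional linear time-invariant filter. For known delays $h_1<\dots<h_m$ with $h_m\ge1$, the worst-case order of this filter grows as $\sqrt{(1+\tau)h_m}$, where $\tau=\max_j\min\{h_j,h_m-h_j\}$. The upper bound holds for every such system, with a constant that depends only on its matrices. The matching lower bound is uniform in the delays and comes from three-dimensional systems whose only characteristic root is $-1$. For one fixed set of matrices with two delays, every growth exponent between $1/2$ and $1$ occurs.
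\end{abstract}

\section{Problem statement}

Our starting point is the uncertain time-delay system
\begin{equation}
\label{ec:sys}
\dot x(t)=\sum_{j=0}^{m}G_jx(t-h_j)+B(v(t)+\delta),
\end{equation}
with $x(t)\in\mathbb{R}^n$, known delays $0=h_0<h_1<\dots<h_m$, a matrix $B\in\mathbb{R}^{n\times k}$ of rank $k$, and a matched uncertainty $\delta$. A stabilizing nominal feedback has already been absorbed in the matrices $G_j$. The task of Lyapunov redesign (LR) \cite{Gutman} is to choose $v$ so that $x$ still tends to zero when $\delta\ne0$. We write
\[
\Delta(s,z):=sI-G_0-\sum_{j=1}^mG_jz_j,\qquad \Delta(s):=\Delta(s,e^{-sh_1},\dots,e^{-sh_m}).
\]

\textit{Static sliding variables}. Gomez, Cruz-Ancona and Fridman \cite{GCF} assume that there is a functional
\begin{equation}
\label{ec:LK}
V(\varphi)=\varphi^T(0)P\varphi(0)+\sum_{j=1}^m\int_{-h_j}^0F_j(\theta,\varphi(\theta))\,d\theta,\qquad P>0,
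\end{equation}
with continuous $F_j$, such that $\dot V\le-\alpha\|x(t)\|^2$, $\alpha>0$, along the nominal solutions. They steer $w=2B^TPx$ to zero with the super twisting algorithm (STA) and prove that the motion on $w=0$ is asymptotically stable. As they stress, the STA can be used because $w$ contains no delayed terms. Other sufficient conditions for a stable manifold $Sx=0$ are given in \cite{Richard,Han}.

Without delays, every stable nominal system has such a functional. With delays, its existence implies the following property (see Remark \ref{obs:LK}), called strong delay-independent stability, cf.\ \cite{Bliman}.

\begin{assum}
\label{ass:DI}
$\det\Delta(s,z)\ne0$ whenever $\re s\ge0$ and $|z_1|,\dots,|z_m|\le1$.
\end{assum}

It is natural to ask whether the result of \cite{GCF} survives under Assumption \ref{ass:DI} alone. We show that it does not, and we measure how many states must be added to recover it.

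\textit{Dynamic sliding variables}. In the spirit of \cite{Young}, a \emph{delay-free sliding variable of order $r$} is the output of a real filter
\begin{equation}
\label{ec:filter}
\dot\eta=A_\eta\eta+B_\eta x,\qquad w=Sx+C_\eta\eta,\qquad \eta(t)\in\mathbb{R}^r,\quad \det SB\ne0 .
\end{equation}
The filter may be tuned to the delays. As in \cite{GCF}, the control may use delayed states, and the choice
\begin{equation}
\label{ec:control}
v=(SB)^{-1}\Big(u_{sta}-S\sum_{j=0}^mG_jx(t-h_j)-C_\eta(A_\eta\eta+B_\eta x)\Big)
\end{equation}
gives $\dot w=u_{sta}+SB\delta$. The reaching phase is therefore the same as in \cite{GCF}. For instance, if $\delta$ is a $C^1$ function of time with a known bound on its derivative, the STA provides a continuous $u_{sta}$ that makes $w$ vanish after a finite time \cite[Proposition 1]{GCF}.

What is at stake is the motion on $w=0$. It obeys a retarded equation of dimension $n+r-k$. Up to a constant factor, its characteristic function is the determinant of the system matrix of \eqref{ec:sys}, \eqref{ec:filter}, namely
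\begin{equation}
\label{ec:chi}
\chi(s)=\det\Delta(s)\,\det(sI-A_\eta)\,\det\big(T(s)\Delta(s)^{-1}B\big),\qquad T(s):=S+C_\eta(sI-A_\eta)^{-1}B_\eta .
\end{equation}
We call \eqref{ec:filter} \emph{admissible} if this motion is exponentially stable, that is, if $\chi$ has no zeros in $\re s\ge0$. The matrix $A_\eta$ need not be Hurwitz. Let $r^*$ be the least order of an admissible sliding variable. In this language, \cite{GCF} shows that a functional \eqref{ec:LK} gives $r^*=0$.

\textit{Known bounds}. Integral sliding modes \cite{Utkin,Basin} build a copy of the nominal system into $w$, for instance $w=(s+1)^{-1}B^+\Delta(s)x$ with $B^+=(B^TB)^{-1}B^T$. This variable contains the delays. Replacing them by Pad\'e approximants \cite{GLP} and using a small gain argument yields $r^*=O(h_m)$ under Assumption \ref{ass:DI}. Approximation arguments also give finite-dimensional stabilizers of sufficiently high order \cite{KKT,Bajodek}. In the opposite direction, necessary conditions for stabilization with a prescribed controller structure are derived in \cite{KNMM}. We know of no published lower bound on the growth of $r^*$, and of no estimate that reflects the relative position of several delays.

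\textit{Contribution}. Define
\[
\tau:=\max_{0\le j\le m}\min\{h_j,\,h_m-h_j\},
\]
the largest distance from a delay to the nearer end of $[0,h_m]$. Under Assumption \ref{ass:DI} and for $h_m\ge1$, we prove that
\[
r^*\le C\sqrt{(1+\tau)h_m},
\]
where $C$ depends only on the matrices (Theorem \ref{th:upper}). Conversely, for every such vector of delays, one of two fixed three-dimensional systems satisfying Assumption \ref{ass:DI}, with its delays taken from that vector, has $r^*\ge c\sqrt{(1+\tau)h_m}-2$, where $c>0$ is absolute (Theorem \ref{th:lower} and Corollary \ref{cor:law}).

Thus the costs of different delays do not add. One delay $h$ costs at most a multiple of $\sqrt h$ states, but two delays $1\ll h_1\ll h_2$ can cost a multiple of $\sqrt{h_1h_2}$, far more than $h_1+\sqrt{h_2}$. The main tool is an estimate for stable quasipolynomials that is local in frequency (Proposition \ref{prop:local}). The lower bounds concern linear time-invariant filters, and we make no claim about time-varying or nonsmooth manifolds.

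Section \ref{sec:upper} contains the construction, Section \ref{sec:ex} the examples and the lower bound, and Section \ref{sec:conc} some closing comments. Two analytic propositions are proved in the appendices.

We denote the unit circle by $\mathbb{T}$, the conjugate transpose of $M$ by $M^*$, and the length of an interval $J$ by $|J|$. A rational function is \emph{stable} if it is proper and has no poles in $\re s\ge0$. The \emph{semicircle over $J$} is the one in $\re s\ge0$ with diameter $iJ$.

\section{Redesign with a dynamic delay-free manifold}
\label{sec:upper}

We first check that Assumption \ref{ass:DI} covers all systems treated in \cite{GCF}.

\begin{obs}
\label{obs:LK}
Suppose that a functional \eqref{ec:LK} exists for one vector of delays. Any $C^1$ function $y$ solves the nominal system with an additive input, so
\[
\dot V(y_t)\le-\alpha\|y(t)\|^2+2y^T(t)P\Big(\dot y(t)-\sum_{j=0}^m G_jy(t-h_j)\Big).
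\]
Given $\xi\in\mathbb{C}^n$ and $z\in\mathbb{T}^m$, take a smooth real $f$ with $f(0)=0$ and $e^{if(-h_j)}=z_j$, and put $y(t)=\re(\xi e^{i(f(t)+\vartheta)})$. The means of $V(y_t)$ and of $y^T(t)Py(t)$ over $\vartheta\in[0,2\pi]$ do not depend on $t$. Integrate the inequality over $[0,t]$, average over $\vartheta$, divide by $t$ and let $t\to0$. The result is $2\re\xi^*P(G_0+\sum_{j\ge1}G_jz_j)\xi\le-\alpha\|\xi\|^2$. By convexity this holds for all $|z_j|\le1$, which gives Assumption \ref{ass:DI}.
\end{obs}

\begin{theo}
\label{th:upper}
Let Assumption \ref{ass:DI} hold. There is a constant $C$, depending only on $G_0,\dots,G_m$ and $B$, such that for all delays with $h_m\ge1$ there is an admissible sliding variable of order at most $C\sqrt{(1+\tau)h_m}$, with $A_\eta$ Hurwitz.
\end{theo}

\begin{IEEEproof}
We carry out an LR at each frequency, make the resulting gain causal by giving up a narrow frequency band, and model the long delays accurately on that band only.

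Call $j\ge1$ \emph{short} if $h_j\le\tau$, and \emph{long} otherwise. Put $H:=h_m-\tau$, and let $\tau_j:=h_j$ for short $j$ and $\tau_j:=h_j-H$ for long $j$. Then $0\le\tau_j\le\tau$. Only finitely many splittings of the indices are possible, so our constants may depend on the splitting. They never depend on the delays otherwise. By Assumption \ref{ass:DI} and compactness,
\begin{equation}
\label{ec:res}
\|\Delta(s,z)^{-1}\|\le C/(1+|s|),\qquad \re s\ge0,\quad |z_j|\le1 .
\end{equation}

\textit{Step 1: LR at each frequency}. Let
\[
\Delta_0:=sI-G_0-\sum_{j\text{ short}}G_jz_j,\qquad M:=\Big(\sum_{j\text{ long}}G_jz_j\Big)\Delta_0^{-1},
\]
so that $\Delta=(I-M)\Delta_0$. The matrix $M$ is continuous on the compact set $(i\mathbb{R}\cup\{\infty\})\times\mathbb{T}^m$ and vanishes at $s=\infty$. By Assumption \ref{ass:DI}, $(I-\psi M)\Delta_0$ is invertible for $|\psi|\le1$, so $M$ has spectral radius below one. Hence the equation $P-M^*PM=I$ has a continuous positive definite solution $P(s,z)$. Define
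\[
\mathcal K:=(B^TPB)^{-1}B^TP,\qquad \mathcal W(\psi):=\mathcal K(I-\psi M)(I-M)^{-1}B .
\]
Then $\mathcal W$ is affine in $\psi$, and $\mathcal W(1)=\mathcal KB=I$.

We claim that $\mathcal W(\psi)$ is invertible for all $|\psi|\le1$. Let $\psi\ne1$, let $y\ne0$ be in the complex range of $B$, and put $\xi=(I-M)^{-1}y$. Since $2(I-\psi M)=(1+\psi)(I-M)+(1-\psi)(I+M)$,
\[
\re\Big(\frac{2}{1-\psi}\,y^*P(I-\psi M)\xi\Big)=\re\Big(\frac{1+\psi}{1-\psi}\Big)y^*Py+\xi^*(P-M^*PM)\xi>0 ,
\]
which proves the claim. By compactness, the least singular value of $\mathcal W(\psi)$ is at least some $c_0>0$, uniformly in $(s,z,\psi)$.

Multiplying all long $z_j$ by one unimodular number does not change $P$. Therefore, at $s=i\omega$ and $z_j=e^{-i\omega h_j}$, the gain $\mathcal K$ equals
\[
K_*(\omega):=\mathcal K(i\omega,e^{-i\omega\tau_1},\dots,e^{-i\omega\tau_m}),
\]
which no longer involves $H$.

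\textit{Step 2: a causal gain}. Fix $\varepsilon\in(0,1)$, to be chosen below. Constants that depend on it are written $C_\varepsilon$. Regard $K_*$ as a function of $\beta=(1-s)/(1+s)\in\mathbb{T}$. The gain $\mathcal K$ is uniformly continuous and tends to $B^+$ as $s\to\infty$, uniformly in $z$. On any fixed bounded range of $\omega$, the phases $\omega\tau_j$ are Lipschitz in $\beta$ with constant $O(\tau)$. Hence $K_*$ varies by at most $\varepsilon$ on arcs of length $1/(C_\varepsilon(1+\tau))$.

The Fej\'er kernel of order $\nu$ has mass $O(1/(\nu t))$ outside $[-t,t]$. So there is an integer $\nu\le C_\varepsilon(1+\tau)$ with $e^{-\nu}\le\varepsilon$ for which the Fej\'er mean $K_\nu$ is uniformly within $2\varepsilon$ of $K_*$. This mean is a Laurent polynomial in $\beta$ of degree at most $\nu$, and $K_\nu B=I$. Its coefficients are real because $K_*(-\omega)=\overline{K_*(\omega)}$. Its only possible unstable pole is $s=1$, of order at most $\nu$.

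Set
\[
\mu:=\Big\lceil192\,\nu\sqrt{2h_m/(1+\tau)}\Big\rceil,\qquad \omega_0:=64\nu/\mu .
\]
Since $1+\tau\le2h_m$, we have $\mu\ge192\nu$. Let $\phi$ be the function of Proposition \ref{prop:quench}, and put $K:=(1-\phi)K_\nu+\phi B^+$. The pole at $s=1$ cancels. Thus $K$ is stable, its entries have degree $O(\mu)$, and
\begin{equation}
\label{ec:K}
KB=I,\qquad \|K(i\omega)\|\le C8^\mu\ \ (\omega\in\mathbb{R}),\qquad \|K(i\omega)-K_*(\omega)\|\le C\varepsilon\ \ (|\omega|\ge\omega_0).
\end{equation}

\textit{Step 3: the filter}. The diagonal Pad\'e approximant $\Pi_N$ of $e^{-s}$ has degree $N$, is stable, and has modulus one on the imaginary axis. The standard error bound (see \cite{GLP}) gives
\begin{equation}
\label{ec:pade}
|\Pi_N(iy)-e^{-iy}|\le e^{-N},\qquad |y|\le N/2 .
\end{equation}
Take $N:=\lceil\max\{3\mu,\,2\omega_0h_m,\,2\tau/\varepsilon\}\rceil$. Each of the three entries is at most $C_\varepsilon\sqrt{(1+\tau)h_m}$. Let $R_j(s):=\Pi_N(\tau_js)$ for short $j$ and $R_j(s):=\Pi_N(Hs)\Pi_N(\tau_js)$ for long $j$, and define
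\begin{equation}
\label{ec:T}
T(s):=\frac{1}{s+1}K(s)\Delta(s,R(s)).
\end{equation}
This function is real and stable, and $T(\infty)B=I$. A minimal realization \eqref{ec:filter} has order $O(N)$ and a Hurwitz $A_\eta$. By \eqref{ec:chi}, it remains to show that
\[
W(s):=K(s)\Delta(s,R(s))\Delta(s)^{-1}B=I+K(s)\big(\Delta(s,R(s))-\Delta(s)\big)\Delta(s)^{-1}B
\]
is invertible in $\re s\ge0$.

\textit{Step 4: admissibility}. For $|\omega|\le\omega_0$, \eqref{ec:pade} applies to every factor of every $R_j$. Hence
\[
\|W(i\omega)-\mathcal W(1)\|\le C8^\mu e^{-N}\le Ce^{-\nu}\le C\varepsilon .
\]
For $|\omega|\ge\omega_0$, put $\psi:=\Pi_N(i\omega H)e^{i\omega H}\in\mathbb{T}$. Then, with $z_j=e^{-i\omega h_j}$,
\[
\Delta(i\omega,R(i\omega))=(I-\psi M)\Delta_0+E,\qquad \|E\|\le C\max_j|\Pi_N(i\omega\tau_j)-e^{-i\omega\tau_j}| .
\]
We have $\|E\Delta(i\omega)^{-1}\|\le C\varepsilon$, by \eqref{ec:pade} when $|\omega|\le1/\varepsilon$ and by \eqref{ec:res} otherwise. Together with \eqref{ec:K}, this gives $\|W(i\omega)-\mathcal W(\psi)\|\le C\varepsilon$.

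Now fix $\varepsilon$ so that $C\varepsilon<c_0$ in both estimates. For $t\in[0,1]$ and each $\omega$, the matrix $W_t:=(1-t)I+tW$ is at distance less than $c_0$ from $\mathcal W(1-t+t\psi)$ for some $\psi\in\mathbb{T}$. So $W_t$ is invertible on the imaginary axis. It is holomorphic in $\re s\ge0$ and tends to $I$ there as $|s|\to\infty$, uniformly in $t$. By the argument principle, $\det W_1$ has as many zeros in the half-plane as $\det W_0=1$, that is, none.
\end{IEEEproof}

The redesign thus consists of three steps:
\begin{enumerate}
\item Split the delays into short and long ones, and compute $K_*$ from the Lyapunov equation of Step 1.
\item Form the stable gain $K$, and take $w$ as the output of the filter \eqref{ec:T}.
\item Apply the control \eqref{ec:control}, with the STA tuned as in \cite{GCF}.
\end{enumerate}

\section{Examples attaining the bound}
\label{sec:ex}

Both examples have $B=(0,0,1)^T$ and a gain $\gamma>0$. For any filter \eqref{ec:filter} of order $r$, the row $(c_1,c_2,c_3):=\det(sI-A_\eta)T(s)$ consists of polynomials of degree at most $r$, and $\deg c_3=r$ because $SB\ne0$. By \eqref{ec:chi}, $\chi=(c_1,c_2,c_3)\adj\Delta(s)B$.

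\begin{example}
\label{ex:two}
With two delays $a$ and $b$, let
\begin{align*}
\dot x_1(t)&=-x_1(t)+x_2(t-a),\\
\dot x_2(t)&=-x_2(t)+x_3(t-a)+\gamma x_1(t-b),\\
\dot x_3(t)&=-x_3(t)-\gamma x_2(t-b)+v(t)+\delta .
\end{align*}
Here $\det\Delta(s,z)=(s+1)^3$ for all $z$, so Assumption \ref{ass:DI} holds. Moreover,
\begin{equation}
\label{ec:chi1}
\chi(s)=(s+1)^2c_3+(s+1)c_2e^{-as}+c_1e^{-2as}-\gamma c_3e^{-(a+b)s}.
\end{equation}
\end{example}

\begin{example}
\label{ex:one}
With one delay $b$, let
\begin{align*}
\dot x_1(t)&=x_1(t)+x_2(t)+\gamma x_3(t-b),\\
\dot x_2(t)&=x_2(t)+x_3(t),\\
\dot x_3(t)&=-8x_1(t)-12x_2(t)-5x_3(t)+8\gamma x_2(t-b)+v(t)+\delta .
\end{align*}
Again $\det\Delta(s,z)=(s+1)^3$, and
\begin{equation}
\label{ec:chi2}
\chi(s)=c_1+(s-1)c_2+(s-1)^2c_3+\gamma(s-1)c_1e^{-bs}.
\end{equation}
\end{example}

\begin{theo}
\label{th:lower}
There is an absolute constant $\gamma_0$ such that, for each $\gamma\ge\gamma_0$ and some $c=c(\gamma)>0$:
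\begin{enumerate}
\item[(i)] in Example \ref{ex:two} with $1\le a\le b/2$, one has $r^*+2\ge c\sqrt{ab}$;
\item[(ii)] in Example \ref{ex:two} with $a/2\le b\le a-1$, one has $r^*+2\ge c\sqrt{a(a-b)}$;
\item[(iii)] in Example \ref{ex:one}, one has $r^*+2\ge c\sqrt b$.
\end{enumerate}
\end{theo}

\begin{IEEEproof}
Take an admissible filter of order $r$, and put $d=r+2$. We compare $\chi$ with its most delayed part $q$. When $d$ is small, stability bounds $q/\chi$ by an absolute constant at suitable points, while the structure of the examples forces this ratio to be of size $\gamma$.

\textit{Step 1: a majorant}. We apply Proposition \ref{prop:local} with the following data.
\[
\begin{array}{c|c|c|c}
\text{case}&\Lambda&\text{groups of exponents}&q\\ \hline
\text{(i)}&a+b&\{0,a,2a\},\ \{a+b\}&-\gamma c_3\\
\text{(ii)}&2a&\{0\},\ \{a\},\ \{a+b,2a\}&-\gamma c_3+c_1e^{-(a-b)s}\\
\text{(iii)}&b&\{0\},\ \{b\}&\gamma(s-1)c_1
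\end{array}
\]
In each case the groups are at least $\Lambda/4$ apart. Condition \eqref{ec:Gamma} holds with $\Gamma=\gamma+1$. This is clear in (i) and (iii). In (ii) it follows from $|c_3|\le|(s+1)^2c_3|$ and $|c_1|\le|q|+\gamma|c_3|$ on the imaginary axis.

Let $C_0$ be the constant of the proposition, and put $\gamma_0:=600C_0$. We obtain a subdivision of the frequency axis whose exceptional intervals have total length $L\le C_0d/\Lambda$. Claim (iii) is trivial for $b\le2$, so we may assume $\Lambda>2$ in all cases. If $L>1/4$, then $d>\Lambda/(4C_0)$ and all claims follow. Assume therefore that $L\le1/4$.

For $s=\sigma+i\omega$ with $\sigma>0$, define the nonnegative harmonic function
\[
U(s):=2(4+\log\Gamma)\,\Lambda\sum_{J\text{ exceptional}}|J|\,\varpi(s,J),\qquad \varpi(s,J):=\frac1\pi\int_J\frac{\sigma\,dy}{\sigma^2+(\omega-y)^2}.
\]
On the semicircle over an exceptional $J$ we have $\varpi(s,J)=1/2$. Since $\Lambda|J|\ge1$, it follows that $e^U\ge\Gamma e^{4\Lambda|J|}$ there. Hence $\Phi:=q/\chi$ satisfies
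\begin{equation}
\label{ec:Phi}
|\Phi(s)|\le C_0e^{U(s)}
\end{equation}
on all the semicircles of the subdivision.

Let $\mathcal D$ be the part of $\re s>0$ outside these semicircles. On $\re s\ge0$, $|\chi(s)|$ is bounded below by a positive multiple of $(1+|s|)^d$, so $\Phi$ is holomorphic and bounded. Thus $\log|\Phi|-U$ is subharmonic and bounded above. By the Phragm\'en-Lindel\"of maximum principle, \eqref{ec:Phi} holds throughout $\mathcal D$.

\textit{Step 2: case (iii)}. The disc $|s-1|\le1/2$ lies in $\mathcal D$, and $\varpi(s,J)\le|J|$ on it. The maximum $U_{\max}$ of $U$ on the disc is therefore at most $2(4+\log\Gamma)\Lambda L^2\le C_\gamma d^2/b$. By \eqref{ec:chi2}, $c_1(1)=\chi(1)\ne0$, and so $\Phi'(1)=\gamma$. Cauchy's estimate gives $\gamma\le2C_0e^{U_{\max}}$. Hence $U_{\max}\ge1$, which proves (iii).

\textit{Step 3: a second bounded function}. In cases (i) and (ii) we have $\tau=a$ and $\tau=a-b$, respectively, and $1\le\tau\le\Lambda$. By \eqref{ec:chi1}, the undelayed terms of $(s+1)^2q+\gamma\chi$ cancel, and all remaining terms are delayed by at least $\tau$. Therefore
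\[
\Psi(s):=e^{\tau s}\Big(\Phi(s)+\frac{\gamma}{(s+1)^2}\Big)
\]
is holomorphic and bounded in $\re s\ge0$. On the semicircle over any interval $J$ we have $|\Psi|\le e^{\Lambda|J|/2}(|\Phi|+\gamma)$. This is at most $2e\gamma$ if $J$ is regular, and at most $2\gamma\Gamma e^{4\Lambda|J|}$ if $J$ is exceptional. As in Step 1, $|\Psi|\le6\gamma e^U$ in $\mathcal D$. Combining this with \eqref{ec:Phi},
\begin{equation}
\label{ec:key}
\frac{\gamma}{|s+1|^2}\le\big(C_0+6\gamma e^{-\tau\re s}\big)e^{U(s)},\qquad s\in\mathcal D .
\end{equation}

\textit{Step 4: choice of the frequency}. We use a Marcinkiewicz integral, cf.\ \cite[Ch.~I]{Stein}. For each exceptional $J$, remove from $[0,1]$ the points within distance $|J|/(8L)$ of $J$. The removed set has measure at most $L+1/4\le1/2$. Over the remaining set, the integral of $\sum_J|J|^2/\dist(\omega,J)^2$ is at most $\sum_J16L|J|=16L^2$. Hence some remaining point $\omega_*$ satisfies
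\[
\sum_{J\text{ exceptional}}\frac{|J|^2}{\dist(\omega_*,J)^2}\le32L^2 .
\]
The point $s_*:=9/\tau+i\omega_*$ lies in $\mathcal D$, because $\omega_*$ is in no exceptional interval and $9/\tau>1/\Lambda$. Since $\varpi(s_*,J)\le9|J|/(\pi\tau\dist(\omega_*,J)^2)$, we get
\[
U(s_*)\le C_\gamma\frac{\Lambda L^2}{\tau}\le C_\gamma C_0^2\,\frac{d^2}{\tau\Lambda}.
\]
On the other hand, $|s_*+1|^2\le101$. If $U(s_*)\le1$, then \eqref{ec:key} would give $1/101\le e/600+6e^{-8}<0.007$, which is false. Hence $d^2\ge\tau\Lambda/(C_\gamma C_0^2)$, which proves (i) and (ii).
\end{IEEEproof}

\begin{coro}
\label{cor:law}
Let $\gamma=\gamma_0$. There is an absolute $c>0$ with the following property. For every vector of delays with $h_m\ge1$, one of the two examples, with its delays chosen among $h_1,\dots,h_m$ and the other $G_j$ equal to zero, has
\[
r^*\ge c\sqrt{(1+\tau)h_m}-2 .
\]
Moreover, in Example \ref{ex:two} with $a=h^\theta$, $b=2h$ and $0\le\theta\le1$, one has $r^*=\Theta(h^{(1+\theta)/2})$ as $h\to\infty$.
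\end{coro}

\begin{IEEEproof}
If $\tau<1$, use (iii) with $b=h_m$. Otherwise let $j$ attain the maximum defining $\tau$. Use (i) with $(a,b)=(h_j,h_m)$ if $h_j\le h_m/2$, and (ii) with $(a,b)=(h_m,h_j)$ if not. The last claim combines (i) with Theorem \ref{th:upper}.
\end{IEEEproof}

In particular, whenever the bounds of Theorem \ref{th:lower} exceed $2$, no manifold $Sx=0$ with $SB\ne0$ is stable, although the nominal spectrum is $\{-1\}$.

\begin{obs}
The proof uses only \eqref{ec:chi1}, \eqref{ec:chi2} and $\deg c_1,\deg c_2\le\deg c_3$. Replace the third equation of either example by $\dot x_3=u$. A finite-dimensional linear time-invariant state feedback of order $r$ then produces a characteristic function of the same form, with $\deg c_3=r+1$. So the same lower bounds hold for $r+3$ for every stabilizing controller of this kind, whether or not it uses sliding modes.
\end{obs}

\section{Conclusions}
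\label{sec:conc}

The functional assumed in \cite{GCF} cannot be replaced by strong delay-independent stability if the sliding variable is to remain static and linear. A linear time-invariant filter restores the redesign, and its worst-case order grows as the geometric mean of $h_m$ and $1+\tau$. We have not computed the constants, and $\gamma_0$ comes from a compactness argument. The filter of Theorem \ref{th:upper} uses the exact delays and may have very high gain on a narrow band. How the order changes when robustness to delay errors is required remains open.

\appendices

\section{Cancellation of an unstable pole}

The next construction is a rational version of Carleman's quenching function, which pays for accuracy on one part of the boundary with growth on the rest.

\begin{propo}
\label{prop:quench}
For integers $\nu\ge1$ and $\mu\ge192\nu$, there is a real stable rational function $\phi$ of degree at most $\mu+\nu$ such that $1-\phi$ vanishes to order at least $\nu$ at $s=1$, and
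\[
|\phi(i\omega)|\le8^\mu\ \ (\omega\in\mathbb{R}),\qquad |\phi(i\omega)|\le4e^{-\nu}\ \ (|\omega|\ge64\nu/\mu).
\]
\end{propo}

\begin{IEEEproof}
Put $\kappa=4\nu/\mu\le1/48$ and $u=2\kappa/(s+\kappa)$, so that $1-u=(s-\kappa)/(s+\kappa)$. Let
\[
f:=\sum_{l=0}^{\mu-1}\binom{\mu+l-1}{l}u^l
\]
be the truncated series of $(1-u)^{-\mu}$. The $l$th coefficient of that series is at most $2^{\mu+l-1}$. In $\re s\ge0$ we have $|u|\le2$, and hence $|f|\le8^\mu$. If in addition $|s|\ge16\kappa$, then $|u|\le1/8$, and summing the tail gives $|f-(1-u)^{-\mu}|\le1$. In particular, $|f(i\omega)|\le2$ for $|\omega|\ge16\kappa=64\nu/\mu$.

Let $\beta=(1-s)/(1+s)$. On the disc $|\beta|\le1/2$ we have $|s|\ge1/3\ge16\kappa$ and $\re(1/s)\ge1/3$. Thus
\[
|1-u|^2=1-\frac{4\kappa\re s}{|s+\kappa|^2}\le1-\frac{4\kappa}{3}\Big(\frac{16}{17}\Big)^2\le1-\kappa ,
\]
and so $|f|\ge e^{\mu\kappa/2}-1\ge e^{2\nu}/2$ on this disc. Let $g$ be the Taylor polynomial of $1/f$ at $\beta=0$ of degree $\nu-1$. By Cauchy's estimates, $|g|\le2^{\nu+1}e^{-2\nu}\le2e^{-\nu}<1$ for $|\beta|\le1$. The product $\phi=fg$ has all the required properties.
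\end{IEEEproof}

\section{A local estimate for stable quasipolynomials}

\begin{propo}
\label{prop:local}
There is an absolute constant $C_0\ge1$ with the following property. Let $\chi(s)=\sum_jp_j(s)e^{-\lambda_js}$ have at most four terms, with $0=\lambda_0<\lambda_1<\dots\le\Lambda$ and polynomials satisfying $\deg p_j<\deg p_0=d$ for $j\ge1$, where $d\ge1$. Assume that $\chi$ has no zeros in $\re s\ge0$.

Let the terms be divided into groups, so that exponents from different groups differ by at least $\Lambda/4$. Select one group, with least exponent $\lambda$, and let $q$ be $e^{\lambda s}$ times its sum. Assume that for some $\Gamma\ge1$ each $p_j$ of this group satisfies
\begin{equation}
\label{ec:Gamma}
|p_j(i\omega)|\le\Gamma\max\{|u(i\omega)|:u\text{ is the sum of a group}\},\qquad\omega\in\mathbb{R}.
\end{equation}
Then $\mathbb{R}$ has a locally finite subdivision into intervals $J$ of two kinds:
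\begin{enumerate}
\item \emph{regular} ones, with $|J|\le2/\Lambda$ and $|q/\chi|\le C_0$ on the semicircle over $J$;
\item \emph{exceptional} ones, with $|J|\ge1/\Lambda$ and $|q/\chi|\le C_0\Gamma e^{3\Lambda|J|}$ on the semicircle over $J$.
\end{enumerate}
The exceptional intervals have total length at most $C_0d/\Lambda$.
\end{propo}

\begin{IEEEproof}
Rescale $s$ so that $\Lambda=1$. All constants $C$ below are absolute.

\textit{Step 1: elimination}. We use the classical Rolle-type elimination for exponential polynomials, cf.\ \cite{Voorhoeve}. Take a group, denote its exponents by $\lambda'_1,\dots,\lambda'_\iota$, and let $u_1$ be its sum. Define
\begin{equation}
\label{ec:elim}
u_{j+1}:=u_j'+(\lambda'_j-g_j)u_j,\qquad j=1,\dots,\iota .
\end{equation}
Here $g_j:=f_j'/f_j$, where $f_j$ is the rational coefficient of $e^{-\lambda'_js}$ in $u_j$, and $g_j:=0$ if $f_j\equiv0$. Each step removes one exponential, so $u_{\iota+1}=0$. There are at most four steps, so every $f_j$ has degree at most $Cd$.

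Let $Z$ list, with multiplicity, the zeros and poles of all nonzero $f_j$ from all groups, and the zeros of all nonzero $p_j$. It has at most $Cd$ entries. For $\zeta\in Z$, let $\zeta^-$ have the same imaginary part as $\zeta$ and real part $-|\re\zeta|$. Put
\[
\mathcal P(s):=\sum_{\zeta\in Z}\re\frac1{s-\zeta^-}.
\]

\textit{Step 2: most cells are good}. For an integer $l$, let $Q_l=[l-\frac12,l+\frac12]$ and $D_l=\{|s-il|\le3\}$. Given $\varepsilon\in(0,1)$, call $l$ \emph{good} if
\begin{enumerate}
\item[(a)] $\dist(il,Z)\ge10$;
\item[(b)] $|g_j|\le\varepsilon$ on $D_l$ for all the functions $g_j$;
\item[(c)] $\mathcal P(\sigma+i\omega)\le1$ for all $\sigma>0$ and $\omega\in Q_l$.
\end{enumerate}
We claim that at most $Cd/\varepsilon$ integers are bad.

Recall the weak type inequalities for a positive measure on $\mathbb{R}$ of mass $\mathfrak m$: its radial Poisson maximal function and the modulus of its Hilbert transform each exceed $y$ on a set of measure at most $C\mathfrak m/y$ \cite{Loomis,Stein}. The function $\mathcal P$ is the Poisson integral of a positive measure of mass at most $Cd$. For any sublist of $Z$, the real part of $\sum1/(i\omega-\zeta)$ has $L^1$ norm at most $Cd$, and its imaginary part is, up to sign, the Hilbert transform of a measure of the same kind. Each $g_j$ is a difference of two such sums. Therefore the sets
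\[
\{\omega:\ \sup_{\sigma>0}\mathcal P(\sigma+i\omega)>1/2\},\qquad\{\omega:\ |g_j(i\omega)|>\varepsilon/2\}
\]
have measure at most $Cd/\varepsilon$, and each contains at most $Cd/\varepsilon$ whole cells $Q_l$.

Condition (a) fails for at most $Cd$ integers. Summing over the others,
\[
\sum_l\max_{D_l}|g_j'|\le\sum_{\zeta\in Z}\sum_l(|il-\zeta|-3)^{-2}\le Cd .
\]
So, with at most $Cd/\varepsilon$ exceptions, $|g_j'|\le\varepsilon/12$ on $D_l$ and $|g_j|\le\varepsilon/2$ at some point of $iQ_l$. This gives (b). Under (a), moving $\omega$ within $Q_l$ changes each term of $\mathcal P(\sigma+i\omega)$ by a factor less than $2$. This gives (c) with at most $Cd/\varepsilon$ further exceptions, and the claim follows.

\textit{Step 3: groups do not cancel on good cells}. Let $X_l:=\max_{\omega\in Q_l}|\chi(i\omega)|$. We claim that there are absolute constants $\varepsilon$ and $C_1\ge1$ such that, for every good $l$ and every group sum $u$,
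\begin{equation}
\label{ec:nocancel}
\max_{D_l}|u|\le C_1X_l .
\end{equation}
Collect the functions $u_1,\dots,u_\iota$ of all groups in a vector $Y$ with at most four entries. By \eqref{ec:elim}, on $D_l$ it solves $Y'=(\mathcal A+\mathcal E(s))Y$, where $\|\mathcal E\|\le\varepsilon$. The constant matrix $\mathcal A$ has one bidiagonal block for each group, with diagonal entries $-\lambda'_j\in[-1,0]$ and ones above the diagonal. Gronwall's inequality gives $\max_{D_l}\|Y\|\le C\|Y(il)\|$. It therefore suffices to bound $\|Y(il)\|/X_l$.

Suppose that no bound holds for any $\varepsilon$. After translating the discs to the origin and normalizing, we obtain a sequence of such systems with $\varepsilon\to0$, $\|Y(0)\|=1$ and $X_l\to0$. Along a subsequence the block pattern is fixed, and $\mathcal A$ and $Y(0)$ converge. The limit is a nonzero solution of $Y'=\mathcal AY$, and the first components of its blocks add up to zero on a segment. These components are exponential polynomials whose sets of exponents are at least $1/4$ apart. By linear independence, each of them vanishes identically. The bidiagonal form then gives $Y=0$, a contradiction. This proves \eqref{ec:nocancel}, and we fix this $\varepsilon$.

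\textit{Step 4: two inequalities on a semicircle}. Let $s=\sigma+i\omega$ lie on the semicircle over $[\omega_1,\omega_2]$, and put $\ell=\omega_2-\omega_1$. Write $\omega=\theta_1\omega_1+\theta_2\omega_2$ as a convex combination, so that $\sigma^2=\theta_1\theta_2\ell^2$. For a function $f$, put $[f]:=|f(i\omega_1)|^{\theta_1}|f(i\omega_2)|^{\theta_2}$.

Let $\re\zeta=-\alpha\le0$ and $\varrho_j=|i\omega_j-\zeta|>0$. Direct expansion gives
\[
|s-\zeta|^2=\theta_1\varrho_1^2+\theta_2\varrho_2^2+2\sigma\alpha .
\]
Apply the arithmetic-geometric mean inequality to the numbers $\varrho_j^{2}$ and to the numbers $\varrho_j^{-2}$. Using also $|\varrho_1-\varrho_2|\le\ell$ and $2\sigma\le\ell$, we obtain
\begin{equation}
\label{ec:factor}
\begin{split}
1\le\frac{|s-\zeta|^2}{\varrho_1^{2\theta_1}\varrho_2^{2\theta_2}}
&\le1+\theta_1\theta_2\Big(\frac{\varrho_1}{\varrho_2}-\frac{\varrho_2}{\varrho_1}\Big)^2+2\sigma\alpha\Big(\frac{\theta_1}{\varrho_1^2}+\frac{\theta_2}{\varrho_2^2}\Big)\\
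&\le1+\frac{\ell^2+\ell\alpha}{\min_j\varrho_j^2}\le\prod_{j=1}^2\frac{|\ell+i\omega_j-\zeta|^2}{\varrho_j^2}.
\end{split}
\end{equation}

The left inequality shows that $|f(s)|\ge[f]$ for every Hurwitz polynomial $f$. To transfer this to $\chi$, let $\chi_N:=\sum_jp_j(s)(1+s/N)^{-\lfloor\lambda_jN\rfloor}$. In $\re s\ge0$, the term $p_0$ dominates the others outside a half-disc that does not depend on $N$. On that half-disc, $\chi_N\to\chi$ uniformly. Hence $(1+s/N)^N\chi_N$ is a Hurwitz polynomial for large $N$. These polynomials converge to $e^s\chi$, so
\begin{equation}
\label{ec:low}
|\chi(s)|\ge e^{-\ell/2}[\chi].
\end{equation}

Now suppose that $\omega_1$ and $\omega_2$ lie in good cells. Replacing a zero $\zeta$ of $p_j$ by $\zeta^-$ does not decrease $|s-\zeta|$ and does not change $\varrho_1,\varrho_2$. So the right inequality in \eqref{ec:factor} and condition (c) give
\begin{equation}
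\label{ec:up}
|p_j(s)|\le[p_j]\exp\int_0^\ell\big(\mathcal P(t+i\omega_1)+\mathcal P(t+i\omega_2)\big)\,dt\le e^{2\ell}[p_j].
\end{equation}

\textit{Step 5: the subdivision}. In each good cell choose a point where $X_l$ is attained. These points subdivide $\mathbb{R}$, and we discard intervals of length zero. Call an interval regular if its endpoints come from adjacent cells, and exceptional otherwise. An exceptional interval that spans $N\ge1$ bad cells has length between $N$ and $3N$. By Step 2, the exceptional intervals have total length at most $Cd$.

A regular interval has $\ell\le2$, and its semicircle lies in $D_l\cap D_{l+1}$ and in $\re s\le1$. On it, \eqref{ec:nocancel} gives $|q|\le eC_1\min\{X_l,X_{l+1}\}\le eC_1[\chi]$. By \eqref{ec:low}, $|q/\chi|\le e^2C_1$.

For an exceptional interval, \eqref{ec:Gamma} and \eqref{ec:nocancel} give $[p_j]\le\Gamma C_1[\chi]$ for each coefficient of $q$. By \eqref{ec:up}, $|q|\le4\Gamma C_1e^{2\ell}[\chi]$ on the semicircle. By \eqref{ec:low}, $|q/\chi|\le4\Gamma C_1e^{3\ell}$. Taking $C_0$ large enough completes the proof.
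\end{IEEEproof}

\begin{thebibliography}{99}
\bibitem{Gutman} S. Gutman, ``Uncertain dynamical systems: A Lyapunov min-max approach,'' \emph{IEEE Trans. Autom. Control}, vol.~24, 1979.
\bibitem{GCF} M. A. Gomez, C. D. Cruz-Ancona, and L. Fridman, ``Super twisting based Lyapunov redesign for uncertain linear delay systems,'' arXiv preprint, July 2021.
\bibitem{Richard} J.-P. Richard, F. Gouaisbaut, and W. Perruquetti, ``Sliding mode control in the presence of delay,'' \emph{Kybernetika}, vol.~37, pp.~277--294, 2001.
\bibitem{Han} X. Han, E. Fridman, S. K. Spurgeon, and C. Edwards, ``On the design of sliding-mode static-output-feedback controllers for systems with state delay,'' \emph{IEEE Trans. Ind. Electron.}, vol.~56, 2009.
\bibitem{Bliman} P.-A. Bliman, ``Lyapunov equation for the stability of linear delay systems of retarded and neutral type,'' \emph{IEEE Trans. Autom. Control}, vol.~47, 2002.
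\bibitem{Young} K. D. Young and \"U. \"Ozg\"uner, ``Frequency shaping compensator design for sliding mode,'' \emph{Int. J. Control}, vol.~57, 1993.
\bibitem{Utkin} V. Utkin and J. Shi, ``Integral sliding mode in systems operating under uncertainty conditions,'' in \emph{Proc. 35th IEEE Conf. Decision and Control}, 1996.
\bibitem{Basin} M. Basin, J. Rodriguez-Gonzalez, and L. Fridman, ``Optimal and robust control for linear state-delay systems,'' \emph{J. Franklin Inst.}, vol.~344, 2007.
\bibitem{GLP} K. Glover, J. Lam, and J. R. Partington, ``Rational approximation of a class of infinite-dimensional systems II: Optimal convergence rates of $L_\infty$ approximants,'' \emph{Math. Control Signals Syst.}, vol.~4, 1991.
\bibitem{KKT} E. W. Kamen, P. P. Khargonekar, and A. Tannenbaum, ``Stabilization of time-delay systems using finite-dimensional compensators,'' \emph{IEEE Trans. Autom. Control}, vol.~30, 1985.
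\bibitem{Bajodek} M. Bajodek, H. Lhachemi, and G. Valmorbida, ``Design of low-dimensional controllers for high-dimensional systems,'' arXiv:2310.13477, 2023.
\bibitem{KNMM} V. L. Kharitonov, S.-I. Niculescu, J. Moreno, and W. Michiels, ``Static output feedback stabilization: Necessary conditions for multiple delay controllers,'' \emph{IEEE Trans. Autom. Control}, vol.~50, 2005.
\bibitem{Stein} E. M. Stein, \emph{Singular Integrals and Differentiability Properties of Functions}. Princeton Univ. Press, 1970.
\bibitem{Voorhoeve} M. Voorhoeve, ``On the oscillation of exponential polynomials,'' \emph{Math. Z.}, vol.~151, 1976.
\bibitem{Loomis} L. H. Loomis, ``A note on the Hilbert transform,'' \emph{Bull. Amer. Math. Soc.}, vol.~52, 1946.
\end{thebibliography}

\end{document}
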